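# A SHORT PROOF OF ASYMPTOTIC COVERAGE FOR THE EMPIRICAL LIKELIHOOD INTERVAL IN SAMPLE AVERAGE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lam and Zhou (2015) bound the optimal value of a stochastic program by reweighting its sample average approximation within an empirical likelihood ball. They show that the resulting interval has at least nominal asymptotic coverage, provided that the data are i.i.d., first order conditions characterize optimality, and the objective and its gradient have a finite, nonsingular joint covariance at some optimal solution. Their proof invokes Owen's empirical likelihood theorem. We prove the same statement, under the same assumptions, without that theorem. The argument checks that one explicit vector, the classical regression weights, lies in the ball with the required limiting probability. It uses three algebraic identities, one bound on the logarithm, and textbook limit theorems. No optimization problem over the weights is solved or approximated.

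## 1 INTRODUCTION

This paper concerns confidence intervals for the optimal value

$$z_0=\max_{\theta\in\Theta}E[h(X;\theta)], \tag{1}$$

where the decision $\theta$ ranges over $\Theta\subseteq\mathbb{R}^p$ and the distribution of $X\in\mathbb{R}^d$ is known only through i.i.d. observations $X_1,\ldots,X_n$. Giving the observations probability weights $\mathbf{w}=(w_1,\ldots,w_n)$ produces the value

$$V(\mathbf{w})=\max_{\theta\in\Theta}\sum_{i=1}^n w_ih(X_i;\theta), \tag{2}$$

and uniform weights give the usual sample average approximation. Lam and Zhou (2015) propose to report the smallest and largest values of (2) over a ball of weights taken from the empirical likelihood (EL) method of Owen (1988). Their main result, Theorem 1, calibrates the ball by a $\chi^2_{p+1}$ quantile. Under first order and covariance conditions (Assumption 1 below), it asserts that the interval covers $z_0$ with at least the nominal probability in the limit.

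Both the original proof and its journal version (Lam and Zhou 2017) reduce the claim to the EL theorem for a vector mean, which carries all of the probabilistic work. Existing proofs of that theorem follow two lines. One studies the Lagrange multiplier of the optimal weights, or the associated dual problem (Owen 1990; Owen 2001; Hjort, McKeague, and Van Keilegom 2009; Peng and Schick 2013). The other works with the weights themselves and derives asymptotic expansions of optimization problems involving the divergence (Duchi, Glynn, and Namkoong 2021; Namkoong 2026). Both determine the behavior of an optimum over the weights. This is more than a lower bound on coverage requires, since a single feasible point will do.

We take as that point the regression weights, which are familiar from Euclidean likelihood (Owen 1991), survey calibration (Deville and Särndal 1992), and control variates (Hesterberg and Nelson 1998). Glynn and Szechtman (2002) relate control variates to nonparametric maximum likelihood. Neither the weights nor their closeness to the EL weights is new. Our contribution is to use them for a direct and complete proof of the coverage theorem.

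Section 2 states and proves the theorem. It then shows that the $\chi^2$ limit cited by Lam and Zhou follows from the same calculation in a few more lines. Section 3 treats the optimality gap of a fixed solution, and Section 4 compares the argument with earlier ones.

## 2 COVERAGE OF THE OPTIMAL VALUE

### 2.1 The Empirical Likelihood Interval

Fix $\beta\in(0,1)$ and let $c=\chi^2_{p+1,\beta}>0$ be the $1-\beta$ quantile of the $\chi^2_{p+1}$ distribution. The ball of weights and the endpoints of the interval are

$$\mathscr{A}=\left\{\mathbf{w}:\ w_i>0\text{ for all }i,\ \ \sum_{i=1}^n w_i=1,\ \ -2\sum_{i=1}^n\log(nw_i)\le c\right\},$$

$$\underline{Z}=\min_{\mathbf{w}\in\mathscr{A}}V(\mathbf{w}),\qquad \overline{Z}=\max_{\mathbf{w}\in\mathscr{A}}V(\mathbf{w}). \tag{3}$$

Allowing zero weights changes nothing, because they violate the logarithmic constraint. An extremum in (2) or (3) that is not attained is read as a supremum or an infimum. We write $\Rightarrow$ for convergence in distribution and $\|\cdot\|$ for the Euclidean norm.

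### 2.2 The Statistical Guarantee

The hypotheses are those of Lam and Zhou (2015).

**Assumption 1**

1. On $\Theta$, the map $\theta\mapsto E[h(X;\theta)]$ is differentiable and its gradient is $E[\nabla_\theta h(X;\theta)]$.
2. The maximizers of $E[h(X;\theta)]$ over $\Theta$ are exactly the zeros of its gradient. Likewise, for all data and all probability vectors $\mathbf{w}$, the maximizers in (2) are exactly the zeros of $\sum_{i=1}^n w_i\nabla_\theta h(X_i;\theta)$.
3. For some maximizer $\theta_0$ in (1), the vector $(\nabla_\theta h(X;\theta_0),h(X;\theta_0))$ has a finite covariance matrix $\Sigma$ of rank $p+1$.

In particular, $h$ need not be concave, $\Theta$ need not be compact, and $\theta_0$ need not be unique.

**Theorem 1** (Lam and Zhou 2015) For i.i.d. data under Assumption 1,

$$\liminf_{n\to\infty}P\left(z_0\in[\underline{Z},\overline{Z}]\right)\ge 1-\beta .$$

*Proof.* Consider the i.i.d. column vectors

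$$Y_i=\big(\nabla_\theta h(X_i;\theta_0),\ h(X_i;\theta_0)-z_0\big)\in\mathbb{R}^{p+1}.$$

By Assumption 1 they have mean zero and invertible covariance $\Sigma$. Suppose that some $\mathbf{w}\in\mathscr{A}$ satisfies $\sum_i w_iY_i=\mathbf{0}$. By Condition 2, the first $p$ coordinates of this equation make $\theta_0$ a maximizer in (2). The last coordinate then gives $V(\mathbf{w})=z_0$, so that $z_0\in[\underline{Z},\overline{Z}]$. This reduction is Lam and Zhou's. It remains to find such a $\mathbf{w}$.

*The weights.* Let $\bar Y=\frac1n\sum_iY_i$ and $S=\frac1n\sum_i(Y_i-\bar Y)(Y_i-\bar Y)^\top$. When $S$ is invertible, put

$$\lambda=S^{-1}\bar Y,\qquad u_i=\lambda^\top(Y_i-\bar Y),\qquad w_i=\frac{1-u_i}{n}. \tag{4}$$

Also put $T=n\bar Y^\top S^{-1}\bar Y$ and $\delta=2\|\lambda\|\max_{i\le n}\|Y_i\|$, so that $|u_i|\le\delta$ for all $i$. The definitions of $\bar Y$ and $S$ give

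$$\sum_{i=1}^n u_i=0,\qquad \sum_{i=1}^n u_iY_i=nS\lambda=n\bar Y,\qquad \sum_{i=1}^n u_i^2=n\lambda^\top S\lambda=T. \tag{5}$$

The first two identities say that $\sum_iw_i=1$ and $\sum_iw_iY_i=\mathbf{0}$.

*Membership in the ball.* For $|u|\le\delta<1$,

$$-2\log(1-u)=2u+u^2\int_0^1\frac{2s}{1-su}\,ds\ \le\ 2u+\frac{u^2}{1-\delta}. \tag{6}$$

Thus if $\delta<1$, the weights (4) are positive, and summing (6) with the help of (5) yields

$$-2\sum_{i=1}^n\log(nw_i)\le\frac{T}{1-\delta}. \tag{7}$$

Let $\mathscr{E}_n$ be the event that $S$ is invertible and $T+c\delta<c$. On this event $\delta<1$, because $T\ge0$, and the right side of (7) is less than $c$. Hence $\mathbf{w}\in\mathscr{A}$, and so $z_0\in[\underline{Z},\overline{Z}]$ on $\mathscr{E}_n$.

*The probability.* By the law of large numbers, $S\to\Sigma$ in probability. So $S$ is invertible with probability tending to one, and we may set $\lambda$, $T$ and $\delta$ to zero when it is not. By the central limit theorem, $\sqrt n\,\bar Y\Rightarrow N(\mathbf{0},\Sigma)$. Slutsky's theorem then gives $T\Rightarrow\chi^2_{p+1}$ and $\sqrt n\,\lambda\Rightarrow N(\mathbf{0},\Sigma^{-1})$. For every $\epsilon>0$, the union bound and dominated convergence give

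$$P\Big(\max_{i\le n}\|Y_i\|>\epsilon\sqrt n\Big)\le nP\big(\|Y_1\|>\epsilon\sqrt n\big)\le\epsilon^{-2}E\big[\|Y_1\|^2I\{\|Y_1\|>\epsilon\sqrt n\}\big]\to0. \tag{8}$$

Therefore $\delta=2\|\sqrt n\,\lambda\|\cdot\max_{i\le n}\|Y_i\|/\sqrt n\to0$ in probability. It follows that $T+c\delta\Rightarrow\chi^2_{p+1}$, and so $P(\mathscr{E}_n)\to P(\chi^2_{p+1}<c)=1-\beta$. ∎

The events $\mathscr{E}_n$ are measurable, so the conclusion holds for inner probability if the endpoints (3) are not measurable.

The rank requirement in Condition 3 can also be dropped, as long as $\Sigma$ is finite. If $\Sigma$ has rank $r\ge1$, the $Y_i$ lie almost surely in its range. The same proof, written in coordinates on that subspace, gives $P(\mathscr{E}_n)\to P(\chi^2_r<c)\ge1-\beta$. If $r=0$, then $Y_i=\mathbf{0}$ almost surely and the uniform weights suffice.

### 2.3 Recovering the Chi-Square Limit

This subsection is not needed for Theorem 1. It shows that the same calculation also yields the result that Lam and Zhou (2015, Theorem 2) import from Owen (2001). Their profile likelihood at $(\theta_0,z_0)$ is

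$$\mathscr{R}=\max\left\{\prod_{i=1}^n nv_i:\ \sum_{i=1}^n v_iY_i=\mathbf{0},\ \ \sum_{i=1}^n v_i=1,\ \ v_i\ge0\text{ for all }i\right\},$$

with $\mathscr{R}=0$ if no vector $\mathbf{v}$ is feasible.

**Theorem 2** (Owen 1990) For i.i.d. data under Assumption 1, $-2\log\mathscr{R}\Rightarrow\chi^2_{p+1}$.

*Proof.* Work on the event that $S$ is invertible and $\delta<1$, whose probability tends to one. Let $t_i=\lambda^\top Y_i=u_i+T/n$. Then $|t_i|\le\delta$, and (5) gives $\sum_it_i=T$ and $\sum_it_i^2=T+T^2/n$. For any feasible $\mathbf{v}$ with positive entries, the inequality $\log x\le x-1$ gives

$$\sum_{i=1}^n\log\big(nv_i(1+t_i)\big)\le n\sum_{i=1}^n v_i(1+\lambda^\top Y_i)-n=0.$$

Hence $-2\log\mathscr{R}\ge2\sum_i\log(1+t_i)$, which is the usual weak duality bound. Applying (6) with $u=-t_i$ for the lower bound, and (7) for the upper bound, we obtain

$$2T-\frac{T+T^2/n}{1-\delta}\ \le\ -2\log\mathscr{R}\ \le\ \frac{T}{1-\delta}.$$

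Since $T\Rightarrow\chi^2_{p+1}$ and $\delta\to0$ in probability, both bounds equal $T+o_p(1)$. ∎

## 3 COVERAGE OF THE OPTIMALITY GAP

Let $\hat\theta\in\Theta$ be a fixed solution that does not depend on the data, and let $\Delta=z_0-E[h(X;\hat\theta)]$ be its optimality gap. The following is Theorem 4 of Lam and Zhou (2015) for such a solution, with the degree of freedom taken to be $p+1$ as in Lam and Zhou (2017).

**Theorem 3** Suppose that the data are i.i.d. and that Assumption 1 holds with $h(X;\theta_0)-h(X;\hat\theta)$ as the last coordinate in Condition 3. Let $\underline{\Delta}$ and $\overline{\Delta}$ be the endpoints (3) computed with $h(x;\theta)-h(x;\hat\theta)$ in place of $h(x;\theta)$. Then

$$\liminf_{n\to\infty}P\left(\Delta\in[\underline{\Delta},\overline{\Delta}]\right)\ge1-\beta.$$

*Proof.* Subtracting $h(x;\hat\theta)$ changes neither the gradients nor the maximizers in (1) and (2). The new objective therefore satisfies Assumption 1, and its optimal value is $\Delta$. Apply Theorem 1. ∎

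## 4 COMPARISON WITH EXISTING PROOFS

The proof of Lam and Zhou consists of the reduction in the first paragraph of our proof, together with the EL theorem. The rest of our argument should therefore be compared with a proof of the EL theorem. The probabilistic inputs are the standard ones: the law of large numbers, the central limit theorem, and the negligibility of the largest observation. The bound (8) appears, for example, as (6.4) in Peng and Schick (2013). The saving lies in the deterministic part, which here consists of (4)–(7).

**Multiplier proofs.** The argument in Owen (2001, Chapter 11) has five stages:

1. Show that the origin lies inside the convex hull of the $Y_i$ with high probability.
2. Represent the optimal weights through a root $\zeta$ of $\sum_iY_i/(1+\zeta^\top Y_i)=\mathbf{0}$.
3. Bound the size of this implicitly defined root.
4. Linearize the equation to approximate the root, and control the error.
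5. Expand the log likelihood and substitute the approximation.

Peng and Schick (2013, Section 5) condense these stages into deterministic inequalities and make the first one elementary, but they retain all five. Hjort, McKeague, and Van Keilegom (2009) take the first stage as a hypothesis, pass to the dual problem, and compare its maximum with that of a quadratic approximation.

Our proof of Theorem 1 omits the first four stages. The weights (4) satisfy the linear constraints exactly, so there is no root to find and no approximation error to propagate. The fifth stage reduces to (6), whose linear term sums to zero.

**Proofs through the weights.** These are the closest in spirit to ours. Duchi, Glynn, and Namkoong (2021) expand the largest weighted mean over a divergence ball, and obtain the EL theorem for vectors from a uniform version of that expansion. Namkoong (2026), as outlined in Section 3 of that paper, obtains a quadratic approximation to the least divergence needed to move the sample mean to nearby points, and then minimizes it over a null set.

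Any such expansion has two halves: some weights attain the stated value, and no weights do better. Inequality (7) is an explicit form of the first half at a single target, and we claim no priority for that idea. The simplification is that Theorem 1 needs nothing else. It requires no control of the other weights in the ball, and no uniformity over directions, targets or decisions.

These longer arguments do prove more in other respects. For instance, Duchi, Glynn, and Namkoong (2021) obtain asymptotically exact coverage of the optimal value with the smaller $\chi^2_1$ radius. That result assumes a compact decision set, a square-integrable Lipschitz constant and a unique optimizer, so it does not contain Theorem 1. Our argument leaves the interval of Lam and Zhou unchanged and shortens only its justification.
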